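# The Dimension Threshold for Exact Landmark Ordinal Embedding, to Within One

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods for ordinal embedding sort $n$ points by distance from each of $L$ landmarks, then look for positions that reproduce the rankings. With $L$ output dimensions this is trivial. We ask how many dimensions a polynomial-time algorithm can save when the rankings are promised to come from $\mathbb R^d$. Fix $d\ge2$ and $L\ge d+3$, and put $D^*=\lfloor dL/(d+1)\rfloor$. We show that linear programming always finds an exact embedding in $D^*+1$ dimensions, and that finding one in $D^*-1$ dimensions is NP-hard in the worst case. Only the dimension $D^*$ is left undecided. When the output ranks by inner products instead of distances, the threshold is exact: $D^*+1$ is easy and $D^*$ is NP-hard.

## 1. Introduction

An ordinal embedding assigns coordinates to objects known only through comparisons of their distances. Anderton and Aslam (2019) make this task scale by concentrating the comparisons on a few landmarks. Their first phase, L-SOE, sorts the points by distance from each landmark and passes the resulting triplets to a nonconvex optimizer. They report that these triplets give better embeddings than random ones, but that the optimizer is slower and less reliable on them.

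A natural remedy is to allow more dimensions than the data need. This certainly works in dimension $L$, where each ranking gets its own coordinate. For planar data and thirty landmarks, one might hope that a handful of dimensions would do. In the worst case they do not: 21 dimensions can be reached by linear programming, and reaching 19 is NP-hard.

We locate this boundary to within one dimension for every fixed $d\ge2$ and $L\ge d+3$. An efficient algorithm can save one dimension for every $d+1$ landmarks. Unless P = NP, it can save at most one more in total. The results concern worst-case inputs and outputs that reproduce every comparison.

## 2. Related Work

Kleindessner and von Luxburg (2014) and Arias-Castro (2017) study the accuracy of embeddings that satisfy all their comparisons. Ghosh et al. (2019) give a landmark algorithm under a parametric noise model. Arvanitakis et al. (2026) study the triplets lost when the output dimension is too small.

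Landmark rankings are also known as Euclidean preferences. Bogomolnaia and Laslier (2007) show that $L$ dimensions always suffice, and Doignon and Falmagne (1994) solve the case $d=1$ in polynomial time. The closest earlier hardness result is due to Peters (2017): recognizing instances that embed in $\mathbb R^d$ is complete for the existential theory of the reals when $d\ge2$. That reduction uses a growing number of rankings and leaves no gap between the input and output dimensions.

Several of our tools are borrowed. Additive representations of orders by linear inequalities go back to Scott (1964). Matsui (1996) hides a Boolean assignment in the digits of one real number. Our linear functionals are those of Sherali and Adams (1990), and decoding a low-rank solution as a few assignments is in the spirit of Khot and Saket (2014). The count in Lemma 1 is a form of matroid union. The differencing in Lemma 6 is familiar from the Darmois–Skitovich theorem (Kagan et al., 1973).

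## 3. Main Results

An *instance* consists of $L$ strict total orders on $n$ points. An *embedding* in $\mathbb R^D$ places the points and $L$ landmarks so that order $l$ is the order of distance from landmark $l$. An *inner-product embedding* uses the inner product with the landmark instead. Put

$$r=\lceil L/(d+1)\rceil,\qquad D^*=L-r=\lfloor dL/(d+1)\rfloor .$$

A *scoring* is a list of real functions $y_1,\dots,y_L$ on the points, with $y_l$ strictly increasing along order $l$. A *relation* is a vector $\beta\in\mathbb R^L$ for which $\sum_l\beta_ly_l$ is constant.

An inner-product embedding in $\mathbb R^D$ gives a scoring with at least $L-D$ independent relations. An embedding in $\mathbb R^D$ gives one with at least $L-D-1$, because every affine dependence among the landmarks is a relation among the squared distances.

**Theorem 1** (Dimension Upper Bound)**.** *Given an instance that embeds in $\mathbb R^d$, one can compute an embedding and an inner-product embedding in $\mathbb R^{D^*+1}$, with rational coordinates, in time $2^{O(L)}n^{O(1)}$.*

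**Theorem 2** (Dimension Lower Bound)**.** *Fix $d\ge2$ and $L\ge d+3$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to instances with $L$ landmarks such that:*

*(a) if $\varphi$ is satisfiable, the instance embeds in $\mathbb R^d$;*

*(b) otherwise no scoring has $r$ independent relations. In particular, there is no embedding in $\mathbb R^{D^*-1}$ and no inner-product embedding in $\mathbb R^{D^*}$.*

The value of $r$ comes from a count. Rescaling each landmark's scores gives $L-1$ free ratios, and making a prescribed vector a relation costs $d+1$ equations. So $r-1$ relations can be arranged without locating the landmarks, while $r$ relations impose an equation on their positions.

We therefore move the landmarks along a curve whose parameter spells out an assignment. Most of the work lies in forcing an arbitrary scoring to behave linearly, using rankings that can be written down without knowing the assignment. Each landmark's scores then define an approximate expectation over assignments. One of these is concentrated near the roots of a polynomial of constant degree, and can be rounded.

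## 4. Conclusion

Extra dimensions make exact landmark embedding tractable in the worst case only once their total reaches about $dL/(d+1)$, unless P = NP. We leave open the Euclidean output dimension $D^*$. The lower bound does not address random data or approximate embeddings, and the degree of its polynomial running time depends on $d$ and $L$.

## A. Proofs

**Notation Guide**

- The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$ and $L$.
- $\varphi$ has $k$ variables and no repeated clauses. We pad it so that $k$ is large. We write poly for $k^{O(1)}$.
- A conjunction $\chi$ of literals is identified with its indicator function on assignments $z\in\{0,1\}^k$. The empty conjunction is $1$.
- $\|P\|$ is the sum of the absolute coefficients of a polynomial or polynomial vector $P$.
- The oscillation of a function on a set is its maximum minus its minimum there.

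### A.1. Embedding by Linear Programming

*Proof of Theorem 1.* Since $(r-1)(d+1)\le L-1$, there are disjoint sets $G_1,\dots,G_{r-1}\subset\{2,\dots,L\}$ of size $d+1$. In the promised embedding, the landmarks in $\{1\}\cup G_i$ are affinely dependent. This gives a relation among squared distances. Its coefficients sum to zero, so some coefficient in $G_i$ is nonzero. Hence the $r-1$ relations are independent.

Scale each relation so that the coefficient of landmark 1 lies in $\{0,\pm1\}$. Every other landmark occurs in at most one relation, so a positive rescaling of its scores brings its coefficient into $\{0,\pm1\}$ too.

The algorithm tries all $2^{O(L)}$ such coefficient patterns. For each, it solves the linear program requiring the relations to hold and consecutive scores to differ by at least 1. Some pattern is feasible. After subtracting each landmark's mean score, the score matrix has rank at most $L-r+1=D^*+1$. Gaussian elimination writes it as $y_l(x)=\langle c_l,p_x\rangle$, which is an inner-product embedding.

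Now put $x$ at $p_x$ and landmark $l$ at $-Tc_l$, where $T=1+\max_x|p_x|^2$. The squared distance is $|p_x|^2+2Ty_l(x)+T^2|c_l|^2$, which has the order of $y_l$. $\square$

### A.2. The Landmark Curve

Choose distinct rationals $\sigma_1,\dots,\sigma_L\in(1/2,1)$ with distinct pairwise differences. We also require, for all $l\ne j$, that the numbers

$$\frac{\sigma_j-\sigma_i}{\sigma_l-\sigma_i},\qquad i\notin\{l,j\},\tag{1}$$

have distinct subset sums. A generic choice works, since as functions of $\sigma_l$ these have different poles.

For $1\le i\le d$, let $a_{l,i}(\lambda)$ be the $i$th entry of $(\sigma_l,1,\dots,1)$ plus $\lambda^{2^{(l-1)d+i}}$. Put

$$\hat a_l=(a_{l,1},\dots,a_{l,d},\,1+a_{l,d}).$$

**Lemma 1** (Elimination)**.** *There are constants $c>0$ and $m\ge\max_l\deg\hat a_l$ with the following property for all sufficiently small $\nu>0$. Let $\rho_1,\dots,\rho_L\in\mathbb R^r$ satisfy $\frac12I\preceq\sum_l\rho_l\rho_l^\top\preceq I$. Then there are an index $l$, a polynomial $P(\lambda)$ with $\|P\|=1$, and a polynomial vector $\theta(\lambda)$ in $\mathbb R^r\otimes\mathbb R^{d+1}$, both of degree at most $m$, such that*

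$$\nu\|\theta\|+\sum_j\big\|\langle\theta,\rho_j\otimes\hat a_j\rangle-\mathbf 1_{j=l}P\big\|\le\nu^c.\tag{2}$$

*Proof of Lemma 1.* First treat the $a_{j,i}$ as independent indeterminates. We claim that, over their field of rational functions, some vector $\rho_l\otimes\hat a_l$ is outside the span of the others.

Otherwise there is a dependence $\sum_jt_j\,\rho_j\otimes\hat a_j=0$ with every $t_j\ne0$. Differentiating with respect to $a_{j,i}$ shows that the span contains $\rho_j\otimes\partial\hat a_j/\partial a_{j,i}$. The vector $\hat a_j$ and its $d$ partial derivatives form a basis, and the $\rho_j$ span $\mathbb R^r$. So the span has dimension $r(d+1)\ge L$, which is impossible for $L$ dependent vectors.

Every minor of this family has degree at most one in each indeterminate. Our substitution shifts the indeterminates and then sends distinct multilinear monomials to distinct powers of $\lambda$. It therefore preserves all ranks. Cramer's rule gives $\theta$ and $P\ne0$, of bounded degree, for which the sum in (2) is zero. Normalize so that $\|P\|=1$.

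Let $h(\nu)$ be the supremum over $\rho$ of the infimum over $(l,\theta,P)$ of the left side of (2). An exact solution at one $\rho$ makes the left side small for nearby $\rho$ and small $\nu$. By compactness, $h(\nu)\to0$. The function $h$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function tending to zero at $0^+$ is eventually less than $\nu^c$ for some $c>0$ (Bochnak et al., 1998). $\square$

### A.3. Rounding Approximate Expectations

Put $B=20m$ and encode an assignment by

$$\lambda(z)=\sum_{i=1}^kB^{-k-i}z_i .$$

Let $\mathcal V$ be the space of functions of degree at most $3m$ on $\{0,1\}^k$. From now on, conjunctions have at most $3m$ literals.

**Lemma 2** (Rounding)**.** *There is an explicit $\zeta=2^{-\mathrm{poly}}$ with the following property. Let $E$ be linear on $\mathcal V$ with $E[1]=1$, and let $P$ have degree at most $m$ with $\|P\|=1$. Suppose that*

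- *$E[\chi]\ge-\zeta$ for every conjunction $\chi$;*
- *$E[\chi]\le\zeta$ when $\chi$ is the negation of a clause;*
- *$|E[P(\lambda)\chi]|\le\zeta$ when $\chi$ has at most $m$ literals.*

*Then $\varphi$ is satisfiable.*

*Proof of Lemma 2.* Mixing in a weight $O(\zeta)$ of the uniform expectation makes every $E[\chi]$ nonnegative. The other bounds become $O(\zeta)$.

Put $R_j=B^{-k-j}/3$ and $\vartheta=(1+2/R_k)^{-m}/10$. Let $T=\mathrm{poly}$ be the number of conjunctions. Some interval $[\vartheta^{i+1},\vartheta^i)$ with $0\le i\le T$ contains no value $E[\chi]$. Call a conjunction *heavy* if its value lies above this interval, and *light* otherwise. Heavy values are at least $\vartheta^T$, and a light value is at most $\vartheta$ times a heavy one.

We choose bits $z_1^*,z_2^*,\dots$ in order. After $j$ steps we keep a heavy conjunction $\chi$, initially empty, such that $\chi\mathbf 1_{z_i\ne z_i^*}$ is light for all $i\le j$. Let $\lambda_j=\sum_{i\le j}B^{-k-i}z_i^*$. The *current disc* is the complex disc of radius $R_j$ about $\lambda_j$. The two possible next discs are disjoint and lie inside it.

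At least one extension of $\chi$ by a value of $z_{j+1}$ is heavy. If exactly one is, choose that value and keep $\chi$. If both are, choose a value whose disc contains at most half the roots of $P$ in the current disc, and add that literal to $\chi$. The invariant is preserved.

We claim that the current disc contains a root as long as $\chi$ has at most $m$ literals. Suppose it does not. Factoring $P$ gives

$$P(\lambda_j+t)=P(\lambda_j)\Big(1+\sum_{s\ge1}p_st^s\Big),\qquad |p_s|\le\binom ms R_j^{-s},$$

and $|P(\lambda_j)|\ge(1+2/R_k)^{-m}$. Write

$$\lambda-\lambda_j=\sum_{i\le j}\pm B^{-k-i}\mathbf 1_{z_i\ne z_i^*}+\sum_{i>j}B^{-k-i}z_i$$

and expand its $s$th power. After multiplication by $\chi$, every conjunction involving the first sum is light. Therefore

$$|E[\chi(\lambda-\lambda_j)^s]|\le\big((6R_j/B)^s+\vartheta\big)E[\chi].$$

Since $(1+6/B)^m-1+\vartheta(1+1/R_k)^m<1/2$, we get

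$$|E[P(\lambda)\chi]|\ge\tfrac12|P(\lambda_j)|E[\chi]\ge\vartheta^{T+1}.$$

This is impossible if $\zeta$ is below a small constant times $\vartheta^{T+1}$.

Each added literal at least halves the number of roots, so $\chi$ never has more than $\log_2m$ literals and the process finishes. If $z^*$ violated a clause with negation $\chi'$, then $E[\chi']\ge E[\chi\chi']\ge(1-3\vartheta)\vartheta^T$. This too is impossible. $\square$

Our geometric construction can test only additions of positive lengths, so we express linearity in those terms. Evaluate the $a_{l,i}$ at $\lambda(z)$, and let $\mathcal G_0\subset\mathcal V$ consist of:

- $1$ and all $a_{l,1}$;
- $2^{-k}(\zeta/2+\chi)$ for every conjunction $\chi$;
- $2^{-k}(\zeta/2-\chi)$ for every negated clause $\chi$;
- $2^{-k}(1+\chi)\hat a_{l,i}$ for all $l$, all $i\le d+1$, and all $\chi$ with at most $2m$ literals.

**Lemma 3** (Addition System)**.** *In polynomial time one can find $\mathcal G$ with $\mathcal G_0\subset\mathcal G\subset\mathcal V$, a list of identities $g+g'=g''$ in $\mathcal G$, and $\gamma=2^{-\mathrm{poly}}\le2^{-k}$, such that:*

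*(i) each $g\in\mathcal G$ is $O(1)$, has oscillation $O(2^{-k})$, and is at least $\gamma$ at every satisfying assignment;*

*(ii) if $\mu:\mathcal G\to\mathbb R$ respects each listed identity to within $\epsilon$, then some linear $E$ on $\mathcal V$ has $E[1]=\mu(1)$ and $|E[g]-\mu(g)|\le\epsilon/\gamma$ on $\mathcal G_0$.*

*Proof of Lemma 3.* Choose a basis of $\mathcal V$ inside $\mathcal G_0$ that contains $1$. Express each other member of $\mathcal G_0$ in this basis, clear denominators, and move negative terms across. This gives identities with positive integer coefficients of polynomial bit length.

For each $g\in\mathcal G_0$, include the halving chain $g,g/2,\dots,2^{-T}g$. Take $T=\mathrm{poly}$ so large that, after multiplication by $2^{-T}$, the absolute values of the terms in each identity sum to at most $2^{-k}$. Compute both sides of each scaled identity by doubling and adding, and include every intermediate result.

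Part (i) follows because all these functions are positive combinations of members of $\mathcal G_0$. For (ii), let $E$ agree with $\mu$ on the basis. Chains of polynomial length amplify errors by at most $2^{\mathrm{poly}}$. $\square$

### A.4. Building the Rankings

Let $\delta=2^{-J}$. We take $J=\mathrm{poly}$ so large that each of the finitely many positive powers of $\delta$ used below is much smaller than $\zeta\gamma^3$.

We describe the points as functions of a satisfying assignment $z$. Landmark $l$ ranks $x\in\mathbb R^d$ by its *value*

$$u_l(x)=\sum_{i<d}a_{l,i}x_i+x_d^2+\delta a_{l,d}x_d .$$

Fix a large integer constant $N$, and call $N,2N,\dots,L^2N$ the *bases*. The free parameters below will be chosen in Lemma 4.

**Pairs.** For each $\chi$ with at most $2m$ literals and each $i\le d+1$, take a parameter $t\in[1,2]$ and put $g=2^{-k}(1+\chi)$. For every base $b$, create two points by adding the following vectors to $(b+\delta^2t)e_1$:

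- $0$ and $\delta^2ge_i$, if $i<d$;
- $\mp\delta ge_d/2$, if $i=d$;
- $\delta(1\mp g)e_d/2$, if $i=d+1$.

In each case their values are

$$ba_{l,1}+\delta^2w\quad\text{and}\quad ba_{l,1}+\delta^2(w+g\hat a_{l,i}),\tag{3}$$

where $w$ is $ta_{l,1}$ plus a term independent of $t$ and $b$.

**Marks.** For landmark $l$, form the following *clusters* of numbers, each with its own parameter in $[1,2]$:

- $\{w,w+g\hat a_{l,i}\}$ from (3), for each choice of $\chi$ and $i$;
- $\{t,t+g,t+g+g'\}$ for each identity in Lemma 3;
- a *reference cluster* $\{t_g,t_g+g\}$ for each $g\in\mathcal G$.

Any two members of a non-reference cluster have the form $w,w+g$ with $g\in\mathcal G$. For these, form the *couples* $(w,t_g+g)$ and $(w+g,t_g)$, which have equal sums. Add one more couple, $(t_g,g)$ for $g=a_{l,1}$.

Let $W_l$ contain all cluster members, all sums of couples, and $a_{l,1}$. These numbers lie in $[1/3,C]$. The *marks* of landmark $l$ are:

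- **(M1)** $ia_{l,1}$, for integers $|i|\le(L^2+1)N$;
- **(M2)** $ba_{l,1}+2^{-s}iw$, for bases $b$, $w\in W_l$, $0\le s\le2J$ and $0\le i\le2L$;
- **(M3)** $ba_{l,1}+iw+i'w'$, for bases $b$, couples $(w,w')$ and $0\le i,i'\le2L$.

Marks are positions in ranking $l$, not points. Those in (M2) have *level* $s$, and the others have level 0. We call $ba_{l,1}$ a *base mark*. A *progression* consists of $L$ consecutive marks of one family, with only $i$ or only $i'$ varying. At level $s$ its step is $h\asymp2^{-s}$.

**Cubes.** All remaining points lie in the half-plane spanned by $e_1$ and $e_d$ with $x_d>0$. We use the coordinates $(\xi,\eta)=(x_1,x_d^2)$ there, so that

$$u_l=a_{l,1}\xi+\eta+\delta a_{l,d}\sqrt\eta .$$

For $\eta\ge1/2$, the gradient is $A_l+O(2^{-k})$, where $A_l=(\sigma_l,1)$, and the Hessian is $O(\delta)$.

For each progression $v,v+h,\dots,v+(L-1)h$ of landmark $l$, choose a position $x$ with $u_l(x)=v$. Its height $\eta$ is a free parameter in a fixed unit interval. For $j\ne l$, define $f_j$ by

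$$\nabla u_l(x)\cdot f_j=1,\qquad \nabla u_j(x)\cdot f_j=0 .$$

The *vertices* of the cube are $x_S=x+h\sum_{j\in S}f_j$, for $S\subset\{1,\dots,L\}\setminus\{l\}$. We take the interval of heights high enough that all vertices lie in a fixed rectangle $Z=[-C,C]\times[2,C]$.

The *site* of $x_S$ in ranking $l$ is the mark $v+|S|h$. Its site in ranking $j\ne l$ is the number $u_j(x_{S\setminus\{j\}})$. By Taylor's theorem, each value of a vertex is within $O(\delta4^{-s})$ of its site.

**Fans.** Choose an integer $C_1$ with $C_1|\sigma_j-\sigma_l|\ge3$ for $j\ne l$. Choose an integer $M$ so large that $K=4C_1M$ satisfies $L/M\le K^{-0.95}$. Put

$$\Gamma=\{C_1i(1,-\sigma_j)\pm(0,1):1\le j\le L,\ 1\le i\le M\}.$$

For a cube of level $s$, use the scales $\tau=\gamma^22^{-s},\ \gamma^22^{-s}/K,\dots$, ending with the last one that is at least $2^k\delta4^{-s}$. At each vertex and scale, create a *fan* of points

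$$x_S+\tau\big(p+(0,q)\big),\qquad p\in\Gamma,$$

each with its own parameter $q\in[0.1,0.2]$. At the smallest scale also create one such point with $p=0$, called the *proxy* $\tilde x_S$. The vertices themselves are not points of the instance. In ranking $j$, a fan point or proxy has value

$$\text{site}+\tau\big(A_j\cdot p+q+O(2^{-k})\big).\tag{4}$$

**Net.** Finally, add a net of small constant mesh in the 1-neighborhood of $Z$. The total number of points is polynomial.

**Lemma 4** (Order Stability)**.** *In polynomial time one can choose the parameters and compute a comparison for every two points or marks in each ranking, so that all comparisons are correct for every satisfying assignment. No two points tie.*

*Proof of Lemma 4.* We estimate values by setting $z=0$ and, in the half-plane, dropping the term $\delta a_{l,d}\sqrt\eta$. Parameters are chosen one at a time. Each must avoid polynomially many intervals, whose common length we take to be a sufficiently small $1/\mathrm{poly}$. A search over a grid of polynomial size therefore succeeds.

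*Marks.* For large $N$, marks in (M2) and (M3) with different bases are at least 1 apart. Fix a base and measure offsets from its base mark. Any other mark of level $s$ with this base, or in (M1), has an offset of size $\asymp2^{-s}$, estimated with relative error $O(2^{-k})$. This decides comparisons with the base mark, and comparisons between levels that differ by more than a constant.

For two marks of levels $s+O(1)$, multiply their estimated difference by $2^s$. The result is one of polynomially many affine functions of the cluster parameters, whose nonzero linear coefficients are bounded away from zero. Choose the parameters so that every nonconstant one has absolute value at least $1/\mathrm{poly}$.

If the function is constant, the two marks use the same clusters with the same multipliers. Their difference is then $\kappa g$ for a single $g\in\mathcal G$ and an explicit rational $\kappa$:

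- if no cluster is used, $g=a_{l,1}$;
- if one is used, $g$ is a gap of that cluster;
- if two are used, $g$ is the gap of the reference cluster. The members taken from the other cluster differ by $0$, $\pm g$ or $\pm2g$.

If $\kappa=0$, we identify the marks. Otherwise $|\kappa|\asymp2^{-s}$, and the sign of $\kappa$ gives their order. Thus a non-base mark of level $s$ is at least $c\gamma2^{-s}$ from every other mark.

*Other sites.* In a cube for landmark $l$, the sites in ranking $j\ne l$ are ordered by the subset sums of (1), with gaps $\asymp2^{-s}$. Changing the height shifts their estimates at the nonzero rate $1-\sigma_j/\sigma_l$. Choose the height to keep them $1/\mathrm{poly}$ away from all marks and all sites of earlier cubes. The estimation errors are only $O(2^{-k})$.

*Points.* Pair points lie exactly at distinct marks. For fan points and proxies, choose each $q$ so that, in every ranking, $\tau(A_j\cdot p+q)$ is at least $\tau/\mathrm{poly}$ from zero, from all earlier numbers of this kind, and from the estimated offsets of marks from their bases. By (4), these offsets have relative error $2^{-k}\mathrm{poly}$ and relative separation $1/\mathrm{poly}$.

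This orders the points attached to one site. It also compares points attached to a base mark with everything at, or attached to, the other marks of that base. In all remaining cases the order is that of the sites, because the displacements $O(\gamma^22^{-s})$ are much smaller than the gaps.

Finally, adjust the heights of the net points to keep their values $1/\mathrm{poly}$ from all sites and from each other. $\square$

The reduction outputs these orders, restricted to the points. Section A.5 uses polynomially many explicit comparisons from them, which we justify by the values above. The list of comparisons does not depend on $z$. The reduction checks that they hold and that the orders are transitive.

A check can fail only if $\varphi$ is unsatisfiable. In that case we output $2^L$ pairs of points, each pair consecutive in every ranking, with all $2^L$ patterns of within-pair order. This instance has no nonzero relation, as the pair whose pattern matches the relation's signs shows.

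### A.5. Recovering an Assignment

Suppose the checks pass and some scoring has $r$ independent relations. Extend $y_l$ increasingly to the marks, giving a pair point and its mark the same score. Rescale $y_l$ so that it rises by exactly 1 across the marks (M1).

Choose $r$ orthonormal relations of the rescaled scoring, and let $\rho_l\in\mathbb R^r$ list their $l$th coefficients. Then $\sum_l\rho_l\rho_l^\top=I$, and $\sum_l\rho_ly_l$ is constant on points. Put $F_l=|\rho_l|y_l$. For any two points, the triangle inequality gives

$$|F_l(x)-F_l(x')|\le\sum_{j\ne l}|F_j(x)-F_j(x')|.\tag{5}$$

**Lemma 5** (Range Bound)**.** *Each $F_l$ has oscillation $O(1)$ over its marks and all fan points.*

*Proof of Lemma 5.* For $x\in Z$, let $I_l(x)$ contain the points and marks whose estimated value is within $|A_l|/2$ of $A_l\cdot x$. Let $\omega(x)$ be the largest oscillation of any $F_l$ on $I_l(x)$. The normalization gives $\omega((0,2))\le1$.

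Choose a small $\epsilon>0$ with $(1+2\epsilon)|A_j\cdot A_l|<|A_j||A_l|$ for all $j\ne l$. Consider the two net points nearest to

$$x\pm\tfrac12(1+2\epsilon)A_l/|A_l| .$$

If the mesh is small enough, both lie in $I_j(x)$ for every $j\ne l$. In ranking $l$ they enclose $I_l(x')$ whenever $|x'-x|\le\epsilon/2$. By (5), $\omega(x')\le L\omega(x)$.

Apply this along a fixed finite grid in $Z$. The sets $I_l$ at neighboring grid nodes overlap, and together they contain all marks and fan points. Summing their oscillations proves the bound. $\square$

**Lemma 6** (Finite Difference Bound)**.** *On a progression of level $s$, the $(L-1)$th finite difference of $F_l$ is $O(\epsilon_s)$, where $\epsilon_s=(\delta2^{-s})^{0.9}$.*

*Proof of Lemma 6.* Fix a vertex of the progression's cube. Let $\omega(\tau)$ be the largest oscillation of any $F_j$ on its fan of scale $\tau$.

For each $j$, the fan has $M$ pairs coming from $C_1i(1,-\sigma_j)\pm(0,1)$. By (4), each of them encloses, in ranking $j$, everything within $\tau/2$ of the site. In every other ranking, the $M$ pairs span disjoint intervals. Summing (5) over these pairs bounds the oscillation of $F_j$ on the enclosed items by

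$$(L/M)\,\omega(\tau)\le K^{-0.95}\omega(\tau).$$

The enclosed items include the next smaller fan. At the smallest scale, they include this cube's proxies with that site, and the site itself if it is a mark. Starting from Lemma 5 and iterating, the oscillation on these last items is at most

$$C\big(2^k\delta2^{-s}/\gamma^2\big)^{0.95}\le\epsilon_s .$$

Now use the identity

$$\sum_S(-1)^{|S|}\sum_j\rho_jy_j(\tilde x_S)=0 .$$

For $j\ne l$ and $j\notin S$, the terms for $S$ and $S\cup\{j\}$ share a site, so they cancel to within $\epsilon_s$. For $j=l$, replacing $\tilde x_S$ by the mark $v+|S|h$ costs at most $\epsilon_s$. The norm of what remains is the absolute value of the finite difference. $\square$

For a base $b$ and $w\in W_l$, define

$$H(w)=\delta^{-2}\big(F_l(ba_{l,1}+\delta^2w)-F_l(ba_{l,1})\big).$$

Let $p_{w,s}$ be the polynomial of degree at most $L-2$ that interpolates $t\mapsto F_l(ba_{l,1}+tw)$ at $t=2^{-s}i$, for $0\le i\le L-2$.

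**Lemma 7** (Additivity)**.** *We have $H(w)=p_{w,0}'(0)+O(\delta^{0.7})$. For every couple $(w,w')$,*

$$H(w+w')=H(w)+H(w')+O(\delta^{0.7}).$$

*Proof of Lemma 7.* By Lemma 6, $p_{w,s}$ is accurate to $O(\epsilon_s)$ at all nodes $2^{-s}i$ with $i\le2L$. Hence $p_{w,s+1}-p_{w,s}$ vanishes at 0 and is $O(\epsilon_s)$ at $2^{-s}i$ for $i\le L$. By interpolation, its value at $\delta^2=2^{-2J}$ is $O(\epsilon_s2^s\delta^2)$. Moreover,

$$\sum_{s<2J}\epsilon_s2^s=O(\delta^{0.9}2^{0.2J})=O(\delta^{0.7}).$$

The nonconstant coefficients of $p_{w,0}$ are $O(1)$ by Lemma 5. This proves the first statement.

Apply Lemma 6 along the rows and then the columns of the grid (M3). It shows that $F_l$ is within $O(\delta^{0.9})$ there of a polynomial $\Pi(i,i')$ of degree at most $L-2$ in each variable. The two axes and the diagonal each have $2L+1$ nodes. So $p_{w,0}$, $p_{w',0}$ and $p_{w+w',0}$ agree coefficientwise, to within $O(\delta^{0.9})$, with $\Pi(t,0)$, $\Pi(0,t)$ and $\Pi(t,t)$. Comparing linear coefficients proves the second statement. $\square$

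*Proof of Theorem 2.* **(a)** Fix a satisfying assignment. Place each point $x$ at $(x_1/T,\dots,x_{d-1}/T,x_d)$, and place landmark $l$ at

$$-\tfrac12(Ta_{l,1},\dots,Ta_{l,d-1},\,\delta a_{l,d}).$$

The squared distance is $u_l(x)+O(T^{-2})$ plus a constant depending only on $l$. By Lemma 4, this is an embedding for large $T$.

**(b)** Suppose there are $r$ independent relations, normalized as above. We show that $\varphi$ is satisfiable.

*Choosing a base.* By Lemma 6, there is a polynomial $\pi_l$ of degree at most $L-2$ with $F_l(ia_{l,1})=\pi_l(i)+O(\delta^{0.9})$ on (M1). These values are monotone and rise by $|\rho_l|$ in total. Hence $\|\pi_l'\|\asymp|\rho_l|$, up to an additive $O(\delta^{0.9})$.

By Lagrange interpolation, $|\pi_l'(b)|\ge c\|\pi_l'\|$ at all but at most $L-3$ bases. There are $L^2$ bases, so one works for every $l$. Fix that base. Lemma 7 and monotonicity give

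$$c|\rho_l|-C\delta^{0.7}\le H_l(a_{l,1})\le C|\rho_l|+C\delta^{0.7}.\tag{6}$$

*Constructing expectations.* Put $\mu_l(g)=H_l(t_g+g)-H_l(t_g)\ge0$. Apply Lemma 7 to the two couples formed from $w$ and $w+g$. Their sums are equal, so

$$H_l(w+g)-H_l(w)=\mu_l(g)+O(\delta^{0.7}).\tag{7}$$

The three-element clusters now show that $\mu_l$ respects each identity in Lemma 3 to within $O(\delta^{0.7})$. Let $E_l$ be the resulting linear functional. Since $\mu_l\ge0$,

$$E_l[\chi]\ge-\tfrac\zeta2E_l[1]-\delta^{1/2},\qquad E_l[\chi']\le\tfrac\zeta2E_l[1]+\delta^{1/2}\tag{8}$$

for every conjunction $\chi$ and every negated clause $\chi'$.

The full conjunctions on any fixed set of variables sum to 1. So (8) implies $|E_l[\chi]|\le C(E_l[1]+\delta^{1/2})$. Each positive power of $\lambda$ is a nonnegative combination of conjunctions of total weight at most $2^{-k}$. Consequently,

$$|E_l[Q(\lambda)\chi]|\le C\|Q\|\big(E_l[1]+\delta^{1/2}\big)\tag{9}$$

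whenever $\deg Q$ plus the number of literals is at most $3m$. For the same reason,

$$E_l[a_{l,1}]=\sigma_lE_l[1]+O(2^{-k})\big(E_l[1]+\delta^{1/2}\big).$$

The extra couple gives $\mu_l(a_{l,1})=H_l(a_{l,1})+O(\delta^{0.7})$. By (6), therefore, $E_l[1]\asymp|\rho_l|$ up to an additive $O(\delta^{1/2})$.

*Using the relations.* Put $\nu=\delta^{1/4}$, and call $l$ *active* if $|\rho_l|\ge\nu$. For active $l$, put $\bar E_l=E_l/|\rho_l|$, so that $\bar E_l[1]\asymp1$.

Subtract the relations at the two points of a pair with our chosen base. Use (3), (7) and Lemma 3, and discard the inactive landmarks using (9). This gives

$$\sum_{l\text{ active}}\rho_l\bar E_l[\hat a_{l,i}(1+\chi)]=O(\nu).$$

Subtracting half of the case $\chi=1$ yields

$$\sum_{l\text{ active}}\rho_l\bar E_l[\hat a_{l,i}\chi]=O(\nu)\tag{10}$$

for every $i\le d+1$ and every $\chi$ with at most $2m$ literals.

Replace the inactive $\rho_l$ by zero and apply Lemma 1. The index $l$ it returns is active, since otherwise the sum in (2) would be at least 1.

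Let $\chi$ have at most $m$ literals. Expanding $\theta(\lambda)\chi$ in conjunctions and using (10) gives

$$\sum_{j\text{ active}}\bar E_j\big[\langle\theta,\rho_j\otimes\hat a_j\rangle\chi\big]=O(\nu\|\theta\|).$$

By (2) and (9), it follows that $|\bar E_l[P(\lambda)\chi]|=O(\nu^c)$. Together with (8) and the choice of $\delta$, this shows that $\bar E_l/\bar E_l[1]$ satisfies the hypotheses of Lemma 2. Hence $\varphi$ is satisfiable. $\square$

**Remark.** L-SOE also includes the landmarks in the rankings, and lets each point rank the landmarks. Theorem 2 remains true with these extra comparisons. For large $T$ in part (a), each point ranks the landmarks by $\sigma_l$. Landmark $l$ ranks the other landmarks by $|\sigma_l-\sigma_j|$, ahead of all points. Theorem 1 does not enforce the extra comparisons.
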